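# Tight Approximation Ratios for Multiclass Active Search with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active search spends a limited labeling budget on finding rare targets. Nguyen and Garnett (2023) introduced a multiclass version with concave rewards and showed that no efficient policy approximates the optimal one within a constant factor. We determine the best possible factor in their model. For any number of classes, any concave rewards, and any budget $n^{\varepsilon}\le T\le n^{1-\varepsilon}$ on a pool of $n$ points, we give an explicit formula for it, with upper and lower bounds that match up to constants. With a fixed number of classes, the factor is $\Theta(\log n)$ for logarithmic rewards and $\Theta(\min\{T,n/T\}^{1/2})$ for square root rewards, and it is constant exactly when all rewards are bounded. Over the whole family of utilities, the worst factor is $(1-o(1))\,n/T$, which random querying attains. All lower bounds are unconditional.

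## 1 Introduction

A laboratory screening a chemical library can test only a small part of it, and usually values hits of several kinds above many hits of one kind. *Active search* (Garnett et al., 2012) models the budget constraint. Nguyen and Garnett (2023) modeled the preference for diversity by giving each target class a concave reward.

Their main theorem, extending Jiang et al. (2017), rules out constant-factor approximation in polynomial time. Its proof uses a budget $T=2n^{1/4}$, a common reward $f$, and as many target classes as queries. It yields a factor of order $n^{1/4}/f(\Theta(\log^2 n))$. The gap there comes from having many classes, so it does not show how much diminishing returns help when the classes are few. No matching algorithm is given.

We determine how the difficulty depends on the utility. An efficient policy can always secure two things: a first discovery, nearly as often as the optimal policy makes one, and a $T/n$ share of each class. We prove that in the worst case it can secure nothing more, up to constant factors, for every utility in the family. The lower bound holds even for policies that may inspect exact joint distributions on $n^{1-\varepsilon}$ points at a time.

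## 2 Problem Definition

A pool of $n$ points has labels in $[C]$, where $C\ge2$, drawn from an arbitrary joint prior. Points with label $c>1$ are *targets*. A policy adaptively queries $T\le n$ distinct points. If it finds $m_c$ targets of class $c$, its utility is
$$u(m)=\sum_{c>1}f_c(m_c).$$
Each reward $f_c$ is nondecreasing and concave on the nonnegative integers, with $f_c(0)=0<f_c(1)$. We extend it to real arguments by linear interpolation. Every reward then satisfies
$$f(x+y)\le f(x)+f(y),\qquad \min\{1,\lambda\}f(x)\le f(\lambda x)\le\max\{1,\lambda\}f(x).\tag{1}$$
Write $|m|=\sum_c m_c$.

### 2.1 The Optimal Policy and Inference Calls

Let OPT be the expected utility of the best policy that knows the prior. A policy with expected utility ALG has *ratio* $\alpha$ if $\mathrm{OPT}\le\alpha\,\mathrm{ALG}$ for every prior.

As in Nguyen and Garnett (2023), a policy knows $n$, $T$ and $u$, and accesses the prior through *inference calls*. A call returns the exact posterior probabilities $p_c(x\mid\mathcal D)$, for a point $x$ and a real or hypothetical data set $\mathcal D$ of size at most $T$. Our algorithm uses only such calls.

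Our lower bounds allow stronger *wide calls*. Given a parameter $\varepsilon>0$, a wide call names at most $2n^{1-\varepsilon}$ points and returns the exact joint distribution of their labels. When $T\le n^{1-\varepsilon}$, one wide call simulates an ordinary call. The lower bounds count only calls, so randomness and computation are free.

### 2.2 Hardness of Approximation

For $q\ge1$, define
$$\mu(q)=\min_{c>1}f_c(q),\qquad \rho_q=\max_{|m|\le T}\ \frac{u(m)}{\mu(q)+u(Tm/n)},\qquad \rho=\rho_1,$$
where $m$ ranges over nonnegative integer vectors. By (1), $\rho/q\le\rho_q\le\rho\le n/T$.

**Theorem 2.1.** *For every $\varepsilon\in(0,1/2]$ there are $\gamma,c_0>0$, depending only on $\varepsilon$, with the following property. Take any $C\ge2$, any rewards, any budget $n^\varepsilon\le T\le n^{1-\varepsilon}$, and any $1\le q\le T^\gamma$. Then every policy making at most $n^q$ wide calls has ratio at least $c_0\rho_q$.*

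*If the values $f_c(1)$ are all equal, the hypothesis $T\ge n^\varepsilon$ can be dropped.*

Theorem 3.1 below gives a policy with at most $nT$ ordinary calls and ratio $4\rho$. Hence **the optimal polynomial-time ratio is $\Theta(\rho)$**. The constant in the lower bound depends only on $\varepsilon$ and on the exponent of the running time.

For the hardest utilities we also find the leading constant.

**Theorem 2.2.** *Uniformly random querying has ratio at most $n/T$ for every utility. Conversely, fix $\varepsilon$, let $f$ be any reward, and take $C=3$, $f_2=f$ and $f_3=nf$. If $n^\varepsilon\le T\le n^{1-\varepsilon}$, then every policy making at most $n^{T^\gamma}$ wide calls has ratio at least $(1-o(1))\,n/T$ as $n\to\infty$.*

We keep the plan of Jiang et al. (2017), in which hidden points encode the location of a treasure, but rebuild both parts.

The hidden points form a *lock*. Early discoveries are the most valuable ones, so the lock must give an efficient policy only $O(q)$ targets. It must also stay hidden when $T\gg\sqrt n$, where a single call typically touches many hidden points. Such calls leak a little information, and exact answers could expose even a tiny leak. We cancel the leak exactly, using signed measures.

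The treasure is a *trail*. The short key stored in the lock locates its first stage, and the labels of each stage locate the next. Without the key, the trail yields targets only at the background rate. The proofs are in Appendices A–C.

## 3 Efficient Approximation

Our policy tosses a fair coin. On heads it runs the one-step policy of Nguyen and Garnett (2023), which always queries a point of largest expected marginal utility. On tails it queries $T$ uniformly random points.

**Theorem 3.1.** *For all $n$, $T$, $C$ and rewards, this policy has ratio at most $4\rho$.*

### 3.1 A Random Batch of Queries

**Lemma 3.2.** *If $H$ is binomial or hypergeometric and $f$ is a reward, then $\mathbb Ef(H)\ge\frac12f(\mathbb EH)$.*

*Proof.* Let $h=\mathbb EH>0$. Both families satisfy $\mathbb E[H(H-1)]\le h^2$. On a bounded interval, $f$ is a nonnegative combination of the functions $\min\{x,j\}$ with integer $j\ge1$, so it suffices to treat these. We have
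$$H^2\le\min\{H,j\}\,\bigl(H+H(H-1)/j\bigr).$$
Taking square roots and applying Cauchy–Schwarz gives $h^2\le\mathbb E[\min\{H,j\}]\,(h+h^2/j)$. Thus $\mathbb E\min\{H,j\}\ge hj/(h+j)\ge\frac12\min\{h,j\}$. ∎

Let $Z_c$ be the number of class-$c$ points in the pool. Given the labels, a random batch contains a hypergeometric number of them, with mean $TZ_c/n$. Its expected utility is therefore at least $\frac12\mathbb E\,u(TZ/n)$.

For $H\le Z_c$, (1) also gives $f_c(H)\ge Hf_c(Z_c)/Z_c$. So the batch earns at least $(T/n)\,\mathbb Eu(Z)\ge(T/n)\,\mathrm{OPT}$, which proves the first claim of Theorem 2.2.

### 3.2 The First Discovery

Fix a deterministic optimal policy, and let $p^*$ be the probability that it finds a target.

**Lemma 3.3.** *The one-step policy has expected utility at least $(1-1/e)\,\mu(1)\,p^*$.*

*Proof.* Let $S$ be the set the optimal policy queries when every answer is class 1. Then $S$ contains a target with probability $p^*$.

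Let $F_t$ be the event that the one-step policy finds no target in its first $t$ queries. Let $G_t$ be the expected reward from its first target, counted only if that target is found by time $t$. Then $G_t\ge\mu(1)(1-\Pr F_t)$. The next query is at least as good as an average point of $S$, so
$$G_{t+1}-G_t\ge\frac{\mu(1)}T\sum_{x\in S}\Pr(F_t,\ x\text{ is a target})\ge\frac{\mu(1)}T\bigl(p^*-1+\Pr F_t\bigr)\ge\frac{\mu(1)p^*-G_t}{T}.$$
Iterating gives $G_T\ge(1-(1-1/T)^T)\,\mu(1)p^*$. ∎

### 3.3 Completing the Analysis

Let $m^*$ be the counts collected by the optimal policy. Since $m^*\le Z$, the definition of $\rho$ gives
$$u(m^*)\le\rho\,\bigl(\mu(1)\mathbf 1\{m^*\ne0\}+u(TZ/n)\bigr).$$
Hence $\mathrm{OPT}\le\rho\,(\mu(1)p^*+\mathbb Eu(TZ/n))$. By the two preceding subsections, our policy earns at least a quarter of the expression in parentheses. This proves Theorem 3.1. ∎

## 4 Related Work

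The closest results are the hardness theorems of Jiang et al. (2017), for binary search with linear utility, and of Nguyen and Garnett (2023). Jiang et al. (2019) proved an $\Omega(n^{0.16})$ lower bound for a different objective, the cost of finding a prescribed number of targets. Ghuge et al. (2026) give approximations for that objective under structured priors.

Golovin and Krause (2011) proved nearly linear hardness for general adaptive stochastic maximization, assuming the polynomial hierarchy does not collapse. Theorem 2.2 is similar in spirit, but it is unconditional, has a sharp constant, and lies within three-class active search.

Several of our tools are borrowed. Lemma 3.3 is the greedy analysis of Nemhauser et al. (1978), which Jiang et al. (2018) applied to the probability of finding at least one target. The lock uses the secret sharing of Shamir (1979) in ramp form (Blakley and Meadows, 1984), and the trail uses the standard bounded independence of random polynomials.

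Our use of Markov's inequality for polynomials follows work on approximate degree and bounded indistinguishability (Nisan and Szegedy, 1994; Bogdanov et al., 2016). Bogdanov and Williamson (2017) study the passage from approximate to exact indistinguishability on all small sets. We need many distributions to agree exactly with a single reference on sets of nearly linear size.

## 5 Specific Utilities

Suppose the $K=C-1$ target classes share a reward $f$, scaled so that $f(1)=1$. Put
$$B=\min\{T,n/T\},\qquad U(x)=Kf(x/K).$$

**Proposition 5.1.** *We always have $U(B)/4\le\rho\le U(T)$. If $f(xy)\le\lambda f(x)f(y)$ for all $x,y\ge1$, then also $\rho\le\lambda U(B)$.*

*Proof.* Spread $\lfloor B\rfloor$ targets as evenly as possible among the classes. Then $u(m)=U(\lfloor B\rfloor)\ge U(B)/2$ and $u(Tm/n)\le1$, which gives the lower bound. Jensen's inequality gives $u(m)\le U(|m|)$, so $\rho\le U(T)$.

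Now let $R=n/T$, and note that $\lambda\ge1$. A class with $m_c\ge R$ contributes at most $\lambda U(R)f(m_c/R)$. If the other classes hold $x$ targets in total, they contribute at most $U(x)\le U(R)(1+x/R)$. Since $f$ is the identity on $[0,1]$, the quantity $x/R$ is the sum of $f(m_c/R)$ over those classes. Hence $u(m)\le\lambda U(R)(1+u(m/R))$. ∎

The following rewards satisfy the last hypothesis, after scaling, with an absolute constant $\lambda$. The table holds for all $T\le n^{1-\varepsilon}$, uniformly in $K$.

| Reward | Optimal polynomial-time ratio |
|---|---|
| $\log(1+x)$ | $\Theta\bigl(K\log(1+B/K)\bigr)$ |
| $x^\alpha$, $0<\alpha\le1$ | $\Theta\bigl(\min\{B,\ K^{1-\alpha}B^\alpha\}\bigr)$ |
| $\min\{x,1\}$ | $\Theta\bigl(\min\{B,K\}\bigr)$ |

**The original parameters.** For $K=T=2n^{1/4}$, the optimal ratio is $\Theta(n^{1/4})$ for every common reward.

**Logarithmic utility.** For fixed $K$ and $T=n^\tau$ with $0<\tau<1$, the optimal ratio is $\Theta(\log n)$. Moreover $\rho_q=\Omega(\log n/\log(1+q))$, so any constant ratio requires $\exp(n^{\Omega(1)})$ calls.

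**A dichotomy.** Fix $C$ and the rewards, which may now differ. A constant ratio is achievable in polynomial time if and only if every reward is bounded. Indeed, $\rho\le\sum_c\sup f_c/\mu(1)$, while placing $\lfloor B\rfloor$ targets in class $c$ shows that $\rho\ge f_c(\lfloor B\rfloor)/(2f_c(1))$.

## 6 Conclusion

The optimal ratio for multiclass active search is $\Theta(\rho)$, and a mixture of the one-step policy and random querying attains it. Nonmyopic planning can help greatly in practice, but a better worst-case guarantee requires assumptions on the prior.

Our results do not settle budgets $T=n^{1-o(1)}$, calls that condition on the whole pool, or the exact dependence on the number of calls. Like the earlier lower bounds for active search, ours concern black-box access to the prior.

## Appendix A: Hardness of Approximation

Decreasing $\varepsilon$ only strengthens the theorems, so assume $\varepsilon=1/a$ for an integer $a\ge2$. Set $\gamma=\varepsilon/800$. In all appendices, $O(\cdot)$ and "large" depend only on $a$.

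We may assume that $T$, and hence $n$, is large. For bounded $T$, we have $\rho_q\le n\le T^a$ in the first case of Theorem 2.1 and $\rho_q\le T$ in the second. The theorem then holds by taking $c_0$ small.

A *strategy* is an adaptive rule for querying labels. For a law or signed measure $P$, write $P|_A$ for its marginal on the points of $A$. The following two lemmas describe laws of random target sets. They are proved in Appendices B and C.

**Lemma A.1 (lock).** *Let $T\le n^{1-\varepsilon}$, let $1\le d\le T^{\varepsilon/400}$ be an integer, and let $\mathcal K$ be a set of at most $T^d$ keys. On $N=\lceil n^{1-\varepsilon/2}\rceil$ points there are laws $L_0$ and $L_{z,\kappa}$, for $z\in[n^d]$ and $\kappa\in\mathcal K$, with these properties.*

1. *For each $z$, some strategy makes at most $T/2$ queries and, under every $L_{z,\kappa}$, outputs $\kappa$ with probability at least $1-1/(2d)$.*
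2. *For each set $A$ of at most $2n^{1-\varepsilon}$ points, all but at most $n$ indices $z$ satisfy $L_{z,\kappa}|_A=L_0|_A$ for every $\kappa$.*
3. *Under $L_0$, every strategy with $T$ queries finds $O(d)$ targets in expectation.*

**Lemma A.2 (trail).** *Let $n_0^\varepsilon\le T\le n_0^{1-\varepsilon}$ and $1\le M\le T/6$, with $n_0$ and $M$ integers. There are a set $\mathcal K$ of at most $T^{4a^2}$ keys and laws $\tau_\kappa$, for $\kappa\in\mathcal K$, on at most $n_0/2$ points with these properties.*

1. *Given $\kappa$, at most $T/2$ queries find $\mathrm{Bin}(M',1/2)$ targets, for a fixed $M'\ge M$.*
2. *If $\kappa$ is uniform and unknown, every strategy with $T$ queries finds $O(MT/n_0)$ targets in expectation.*

### A.1 Hiding the Lock

Put $d=\lceil q\rceil+4a^2$. This is $O(q)$, and it is at most $T^{\varepsilon/400}$ for large $T$.

Both theorems use priors $P_z$ of the following form. Draw a uniform key $\kappa$. Draw the targets among $N$ lock points from $L_{z,\kappa}$, and give them all one fixed class. Label the other points from a law that depends only on $\kappa$, independently of the lock given $\kappa$.

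The *reference prior* $P_0$ uses $L_0$ in place of $L_{z,\kappa}$. Under $P_0$, the lock is independent of the key and of the rest of the pool.

**Observation A.3.** *Consider a policy making at most $n^q$ wide calls. Its transcript under $P_z$, with $z$ uniform in $[n^d]$, is within total variation distance $1/n$ of its transcript under $P_0$.*

*Proof.* Fix the policy's random seed and a transcript that can occur under $P_0$. It involves at most $n^q+1$ sets: those named in calls, and the set of queried points. By Lemma A.1(2), $P_z$ and $P_0$ have the same marginal on each of these sets for all but $n(n^q+1)\le n^{d-1}$ indices $z$.

For every other $z$, the calls receive the same answers and the observed labels have the same probability. So the transcript has the same probability under $P_z$ as under $P_0$. Its average probability over $z$ is therefore at least $1-1/n$ times its probability under $P_0$. ∎

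Under the fixed prior $P_0$, each call has a fixed answer, so the policy is simply a strategy.

### A.2 Proof of Theorem 2.1

Let $m$ attain $\rho_q$, and let class $c_*$ attain $\mu(q)$. Put
$$n_0=\min\{n,T^a\},\qquad M=\lceil|m|/12\rceil.$$
These satisfy the hypotheses of Lemma A.2, and $1\le M\le|m|$.

Lock targets have class $c_*$. Outside the lock, place a trail drawn from $\tau_\kappa$; it fits because $N\le n/2$. Each trail target independently receives class $c$ with probability $m_c/|m|$. All remaining points have class 1.

**The optimal policy.** A policy that knows $P_z$ can spend half its budget on the lock, recovering $\kappa$ with probability at least $1/2$. It spends the other half on the trail. Given success, it finds there a binomial number of class-$c$ targets, with mean at least $Mm_c/(2|m|)\ge m_c/24$. Lemma 3.2 and (1) give, for every $z$,
$$\mathrm{OPT}_z\ge\frac12\sum_{c>1}\frac12f_c(m_c/24)\ge\frac{u(m)}{96}.\tag{2}$$

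**A policy with few calls.** Under $P_0$ the lock and the trail are independent. Conditioning on either leaves a strategy for the other. By Lemmas A.1(3) and A.2(2), the policy finds in expectation $O(q)$ lock targets and $O(MT/n_0)$ trail targets.

By Observation A.3, passing to $P_z$ with uniform $z$ increases each expectation by at most $T/n$, so both bounds persist. The class of a trail target is independent of the decision to query it. Hence the expected number of class-$c$ trail targets found is $O(m_cT/n_0)$. Jensen's inequality and (1) now show that, for some $z$,
$$\mathrm{ALG}_z=O\bigl(\mu(q)+u(Tm/n_0)\bigr).\tag{3}$$

**The ratio.** If $T\ge n^\varepsilon$, then $n_0=n$, and (2) and (3) give a ratio of $\Omega(\rho_q)$. Otherwise all $f_c(1)$ equal $\mu(1)$, and $n_0=T^a\ge T^2$. Then
$$u(Tm/n_0)\le\mu(1)\,T|m|/n_0\le\mu(q).$$
So $\mathrm{ALG}_z=O(\mu(q))$, and the ratio is again $\Omega(\rho_q)$. ∎

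### A.3 Proof of Theorem 2.2

The upper bound was proved in Section 3.1. For the lower bound, take $q=T^\gamma$ and scale so that $f(1)=1$.

Let the keys be the $n-N\le T^a$ points outside the lock. The point $\kappa$ has class 3 and is the only target outside the lock. Lock targets have class 2.

By Lemma A.1(1), $\mathrm{OPT}_z\ge(1-1/(2d))\,n=(1-o(1))\,n$ for every $z$. Under $P_0$, a policy finds $\kappa$ with probability at most $T/(n-N)$, and it finds $O(d)$ lock targets in expectation. By Observation A.3, some $z$ satisfies
$$\mathrm{ALG}_z\le O(d)+n\Bigl(\frac T{n-N}+\frac1n\Bigr)=(1+o(1))\,T.\qquad∎$$

## Appendix B: The Lock

We prove Lemma A.1. For a signed measure, $\|\cdot\|$ denotes the sum of the absolute values of its masses.

### B.1 Storing the Key

Set $r=256ad$ and $t=12r$. For large $T$ we have $r\le T^{\varepsilon/200}$.

Call the budget *small* if $T\le n^{\varepsilon/8}$, and then set $g=1$. Otherwise set $g=\lceil n^{\varepsilon/32}\rceil$. In both cases $g\le2T^{1/4}$.

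Let $w$ be the largest power of two with $twg\le T/2$, and put $s=wg$. Then $s>T/(48r)$, and $w\ge\max\{t,\sqrt T\}$ for large $T$. We may therefore identify $[t]$ with a subset of the field $\mathbb F_w$, and $\mathcal K$ with a subset of $\mathbb F_w^r$.

Given $\kappa$, let $\phi$ be a polynomial of degree less than $2r$ whose top $r$ coefficients are $\kappa$ and whose other coefficients are independent and uniform. Any $r$ of the values $\phi(1),\dots,\phi(t)$ are independent and uniform. Any $2r$ of them determine $\kappa$.

A *layout* is an injection of $[t]\times\mathbb F_w\times[g]$ into the $N$ points. It specifies $t$ disjoint *blocks* of $s$ points. Block $i$ is divided into *cells* $(i,v)$ of $g$ points, indexed by $v\in\mathbb F_w$. Fix a layout for now.

Let $\beta$ make each of the $N$ points a target independently with probability $1/s$. Write $\beta_i$ for its factor on block $i$, and $\beta_{\rm out}$ for its factor outside the blocks. A block contains exactly one target with probability $\pi=(1-1/s)^{s-1}\ge1/3$.

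Let $\sigma_{i,v}$ be the law on subsets of block $i$ that picks a uniform singleton in cell $(i,v)$. Define
$$\Delta_{i,v}=\pi\Bigl(\sigma_{i,v}-\frac1w\sum_{v'}\sigma_{i,v'}\Bigr),\qquad Q_\kappa=\mathbb E_\phi\Bigl[\beta_{\rm out}\otimes\bigotimes_{i=1}^t\bigl(\beta_i+\Delta_{i,\phi(i)}\bigr)\Bigr].$$
Thus $Q_\kappa$ is a probability law. It draws from $\beta$ and, whenever block $i$ has exactly one target, moves that target to a uniform point of cell $(i,\phi(i))$.

Querying all the blocks costs at most $T/2$ and reveals $\mathrm{Bin}(t,\pi)$ values of $\phi$. This count has mean at least $4r$ and variance at most $3r$. By Chebyshev's inequality, the key is recovered under $Q_\kappa$ with probability at least $1-1/r$.

### B.2 Bounding the Leak

For a small budget, let the union of the blocks be the only *group*. Otherwise let each cell be a group. Either way, a group has at most $n^{\varepsilon/8}$ points. A set $A$ *exposes* the layout if it contains more than $r$ points of some group.

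**Observation B.1.** *There is a signed measure $V_\kappa$ with $\|V_\kappa\|\le n^{-4d}$ such that*
$$Q_\kappa|_A=(\beta+V_\kappa)|_A$$
*for every $A$ that does not expose the layout.*

*Proof.* For a small budget, such a set $A$ meets at most $r$ blocks. The corresponding values $\phi(i)$ are independent and uniform, and $\sum_v\Delta_{i,v}=0$. So $V_\kappa=0$ works.

Now suppose the budget is not small. Markov's inequality for polynomials states that $|p'(0)|\le2r^2\max_{[0,1]}|p|$ whenever $\deg p\le r$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\omega$ on $[0,1]$, of total variation at most $2r^2$, such that
$$p'(0)=\int p\,d\omega\qquad\text{whenever }\deg p\le r.$$

Let $\mathrm{Ber}_{i,v}(\theta)$ be the law on subsets of block $i$ that includes each point of cell $(i,v)$ independently with probability $\theta$, and no other point. Put
$$\Lambda_{i,v}=\frac1g\int\mathrm{Ber}_{i,v}(\theta)\,d\omega(\theta),\qquad\text{so that }\ \|\Lambda_{i,v}\|\le\frac{2r^2}g.$$

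Suppose $A$ contains $j\le r$ points of this cell, and let $Y$ be a subset of those points. The marginal of $\Lambda_{i,v}$ on $A$ gives $Y$ the mass
$$\frac1g\,\frac{d}{d\theta}\Bigl[\theta^{|Y|}(1-\theta)^{j-|Y|}\Bigr]_{\theta=0}=\begin{cases}-j/g,&Y=\varnothing,\\ 1/g,&|Y|=1,\\ 0,&|Y|\ge2.\end{cases}$$
This is exactly the marginal of $\sigma_{i,v}-\delta_\varnothing$, where $\delta_\varnothing$ is the point mass at the empty set.

Define
$$\widetilde\Delta_{i,v}=\pi\Bigl(\Lambda_{i,v}-\frac1w\sum_{v'}\Lambda_{i,v'}\Bigr).$$
The point masses $\delta_\varnothing$ cancel, so $\widetilde\Delta_{i,v}$ and $\Delta_{i,v}$ have the same marginal on every non-exposing set. Also, $\sum_v\widetilde\Delta_{i,v}=0$ and $\|\widetilde\Delta_{i,v}\|\le\eta:=4r^2/g$. The required identity therefore holds with
$$V_\kappa=\mathbb E_\phi\Bigl[\beta_{\rm out}\otimes\bigotimes_{i=1}^t\bigl(\beta_i+\widetilde\Delta_{i,\phi(i)}\bigr)\Bigr]-\beta.$$

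To bound its norm, expand the product according to the set $I$ of blocks that contribute a factor $\widetilde\Delta$. The term $I=\varnothing$ cancels $\beta$. Terms with $1\le|I|\le r$ have expectation zero, by the $r$-wise independence of $\phi$. For large $n$,
$$2^{12}\eta\le2^{14}n^{\varepsilon/100-\varepsilon/32}\le n^{-\varepsilon/64}.$$
The remaining terms thus have total norm at most $2^{12r}\eta^r\le n^{-\varepsilon r/64}=n^{-4d}$. ∎

Taking $A=\varnothing$ shows that $V_\kappa$ has total mass zero.

### B.3 Canceling the Leak

**Observation B.2.** *There is a list of $n^d$ layouts such that every set of at most $2n^{1-\varepsilon}$ points exposes at most $n$ of them.*

*Proof.* Choose the layouts independently and uniformly, and fix such a set $A$. Any $r+1$ given positions of a layout all land in $A$ with probability at most $(|A|/N)^{r+1}\le(2n^{-\varepsilon/2})^{r+1}$. There are at most $n$ groups, each of size at most $n^{\varepsilon/8}$. So $A$ exposes a given layout with probability at most
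$$n\,\bigl(2n^{-3\varepsilon/8}\bigr)^{r+1}\le n^{1-\varepsilon r/4}=n^{1-64d}.$$
It exposes $n$ or more layouts with probability at most $(n^d\cdot n^{1-64d})^n<2^{-n}$. A union bound over the at most $2^n$ sets finishes the proof. ∎

Fix this list, and write $Q_{z,\kappa}$ and $V_{z,\kappa}$ for the measures of its $z$-th layout. Define the nonnegative measure
$$W=\sum_{z,\kappa}|V_{z,\kappa}|,\qquad \|W\|\le n^d\,T^d\,n^{-4d}\le n^{-2d},$$
and set
$$L_0=\frac{\beta+W}{1+\|W\|},\qquad L_{z,\kappa}=\frac{Q_{z,\kappa}+W-V_{z,\kappa}}{1+\|W\|}.$$
These are probability laws, because $W\ge V_{z,\kappa}$ pointwise and $V_{z,\kappa}$ has total mass zero. We check the three properties.

1. We have $L_{z,\kappa}\ge Q_{z,\kappa}/(1+\|W\|)$. So the key is recovered with probability at least $1-1/r-n^{-2d}\ge1-1/(2d)$.
2. If $A$ does not expose layout $z$, Observation B.1 gives $(Q_{z,\kappa}-V_{z,\kappa})|_A=\beta|_A$ for every $\kappa$. Hence $L_{z,\kappa}|_A=L_0|_A$. Observation B.2 bounds the number of other indices.
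3. Under $\beta$, each query finds a target with probability $1/s$. Under $L_0$, the expected number found is therefore at most $T/s+T\|W\|\le48r+1=O(d)$. ∎

## Appendix C: The Trail

We prove Lemma A.2.

### C.1 Construction

Let $\ell=\lceil\log_2n_0\rceil$ and $G=\lceil n_0^{\varepsilon/4}\rceil$. Let $J$ be the least positive integer with $G^J\ge M$, so that $J\le4a$. Set $M_j=G^j$ for $j<J$, and $M_J=M$. Then
$$M'=\sum_jM_j\le3M\le T/2.$$

Stage $j$ is a table of points with $M_j$ rows and $w_j$ columns. Here $w_j$ is the largest power of two with $M_jw_j\le n_0/(8a)$, which exists for large $T$. The stages are disjoint and use at most $n_0/2$ points in total. Also,
$$w_1\ge\dots\ge w_J,\qquad \nu_j:=T/w_j\le16aM_jT/n_0.$$

Put $k_1=2a$, and $k_j=\lfloor M_{j-1}/\ell\rfloor$ for $j\ge2$. For large $T$, every $j$ satisfies
$$k_j\ge2a,\qquad k_j\ge M_j/(2G\ell).\tag{4}$$

The key is a string $b_0\in\{0,1\}^{2a\ell}$, so there are at most $(2n_0)^{2a}\le T^{4a^2}$ keys. Draw independent uniform strings $b_j\in\{0,1\}^{M_j}$ for $1\le j\le J$.

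The first $k_j\ell$ bits of $b_{j-1}$ give the coefficients of a polynomial $\psi_j$ of degree less than $k_j$ over $\mathbb F_{2^\ell}$. Identify the rows of stage $j$ with distinct field elements. In row $i$, *mark* the point whose column is given by the first $\log_2w_j$ bits of $\psi_j(i)$. This point is a target if the $i$-th bit of $b_j$ is 1. There are no other targets.

A strategy that knows $b_0$ can query the marked points of stage 1. Their labels reveal $b_1$, which locates the marked points of stage 2, and so on. This takes $M'$ queries and finds $\mathrm{Bin}(M',1/2)$ targets, proving property 1.

### C.2 Searching Without the Key

Let $b_0$ be uniform, and fix a deterministic strategy. Randomized strategies follow by averaging.

Stop the strategy as soon as, for some $j$, it has found $k_j$ targets in stages $1,\dots,j$ together. Let $H_j$ be the number of targets that this stopped strategy finds in stages $1,\dots,j$.

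**Observation C.1.** *For all $j$ and all integers $h\ge1$,*
$$\Pr(H_j\ge h)\le\binom Th\,w_j^{-h}\le(e\nu_j/h)^h.$$

*Proof.* Condition on $b_j,\dots,b_J$. This fixes every label in the stages after $j$, and leaves $\psi_1,\dots,\psi_j$ independent and uniform.

Fix $h$ times, and consider the event that the first $h$ discoveries in stages $1,\dots,j$ occur at exactly these times. On this event, all answers up to the last of these times are determined. So are the $h$ points discovered.

If the event is possible, the stopping rule ensures that at most $k_i$ of these points lie in stage $i$, for each $i\le j$. All of them must be marked, which is impossible if two share a row. Otherwise, $k_i$-wise independence shows that they are all marked with probability $\prod_{i\le j}w_i^{-h_i}\le w_j^{-h}$, where $h_i$ is the number in stage $i$. Summing over the choices of times proves the claim. ∎

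By (4) and $T/n_0\le n_0^{-\varepsilon}$, for large $T$ we have
$$e\nu_j/k_j\le32\,e\,a\,G\ell\,n_0^{-\varepsilon}\le n_0^{-\varepsilon/2}.$$
Since $k_j\ge2a$, Observation C.1 gives $\Pr(H_j\ge k_j)\le1/n_0$. The stopping rule is therefore triggered with probability at most $4a/n_0$.

Next,
$$\mathbb EH_J\le\sum_{h\ge1}\min\{1,(e\nu_J/h)^h\}\le4e\nu_J.$$
Indeed, at most $2e\nu_J$ terms have $h\le2e\nu_J$, and every later term is at most $e\nu_J\,2^{1-h}$.

The original strategy finds exactly $H_J$ targets unless the stopping rule is triggered, and it never finds more than $T$. Its expected number of targets is thus at most
$$4e\nu_J+\frac{4aT}{n_0}=O\!\left(\frac{MT}{n_0}\right).$$
This proves property 2. ∎
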